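\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\begin{document}

\title{\sf The Efficiency Bound for AI-Powered Inference under Conditional Moment Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generative model that reads covariates and labelled examples can serve as a prior in a conditional moment model. We determine how much precision it can add when confidence sets must stay valid even if it is wrong. The answer is Chamberlain's information, evaluated at the generator's leave-one-out predictive distribution instead of the true distribution. The prior may link the observations in an arbitrary way, and the posterior need not be consistent. The bound applies to every valid confidence set. It is attained whenever the part of each response from which the generator learns is observed, as in triangular instrumental variables models with symmetric errors and an arbitrary prior on the first stage and the error variance. The attaining procedure is a Dirichlet posterior with generated instruments, combined with a subsampling audit. It has asymptotic coverage uniformly over all generators, with no condition on their accuracy, stability or convergence.
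\end{abstract}

\noindent{\it Keywords:} Bayesian bootstrap, Bernstein--von Mises theorem, Conditional moment restrictions, Cross-fitting, Semiparametric efficiency.

\section{Introduction}

Many econometric models identify a parameter $\theta_0\in\Theta\subseteq\mathbb R^d$ through conditional moment restrictions,
\begin{equation}\label{eq:cmr}
\E[g(x_i,z_i,\theta_0)\mid z_i]=0,\qquad i=1,\dots,n,
\end{equation}
where $x_i$ is a response, $z_i$ is a covariate and $g$ takes values in $\mathbb R^q$. Chamberlain \cite{cham} showed that the information about $\theta_0$ is the average of $G^\top\Omega^{-1}G$, where $G(z)$ and $\Omega(z)$ are the conditional Jacobian and covariance of $g$. Efficient procedures estimate the optimal instrument $\Omega^{-1}G$ consistently \cite{newey,ccl}. When $z_i$ is a text or another high-dimensional object, no realistic sample permits this \cite{rr}. The attainable precision then depends on prior knowledge, and Chamberlain's bound does not say how.

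Li, Kankanala and Ro\v ckov\'a \cite{lkr}, building on \cite{or}, obtain such knowledge from generative AI. They center a Dirichlet process at the law of synthetic data and project its posterior onto the moment model by exponentially tilted empirical likelihood (ETEL). Their limit theorems expose a dilemma. With prior mass $o(\sqrt n)$ the generator has no first-order effect. With mass proportional to $n$ the posterior narrows, but around a shifted parameter. Their closing section asks for theory that reaches conditional restrictions, and for protection against a wrong generator. Their experiments also go beyond their theory: the language model is queried at the observed covariates and, in the Engel curve study, is shown the observed responses.

We take this last design as our starting point. A generator that can condition on examples defines a joint law $Q_n$ for the responses. We require coverage under every distribution satisfying \eqref{eq:cmr}, and ask how small a confidence set can be when the data do follow $Q_n$. This criterion goes back to Pratt \cite{pratt}. The statistician may know $Q_n$ exactly, so the supply of synthetic data is unlimited.

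The answer has a simple description. Show the generator all responses except the $i$th, let it simulate $x_i$, and compute the Jacobian $G_i$ and covariance $\Omega_i$ from the simulations. The expected information available for valid inference is
\begin{equation}\label{eq:headline}
\sum_{i=1}^n\E\big[G_i^\top\Omega_i^{-1}G_i\big].
\end{equation}
Theorem \ref{thm:bound} shows that no valid confidence set extracts more. Theorem \ref{thm:valid} gives a confidence set that is valid for every generator, and Theorem \ref{thm:attain} shows that it reaches the bound. The bound is exact when the generator learns from an observed signal, in the sense of Section \ref{sec:info}. For other generators we obtain an upper bound on the information, and we do not claim that it is sharp.

The closest optimality results concern linear models with many instruments. Jackknife instruments were introduced in \cite{aik}, optimal inference under Gaussian errors was studied in \cite{hahn,cj}, and \cite{ms} found the threshold for consistent testing. Those arguments use the linear structure of the first stage. Hoeffding \cite{hoef} showed that symmetric unbiased estimators of zero under moment restrictions have a leave-one-out form, which suggests \eqref{eq:headline} but does not constrain confidence sets. To our knowledge, no sharp bound was available for a general prior when the optimal instrument cannot be learned. Rectified AI priors \cite{co} and prediction-powered methods \cite{ppi,byun} study particular corrections, based on calibration samples or additional unlabelled data.

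Existing central limit theorems for cross-fitting ask the learner to converge \cite{dml,fava1}, to be stable \cite{bayle}, or to satisfy a locality condition \cite{fava2}. These properties are hard to establish for a language model. Theorem \ref{thm:valid} asks only that its instruments be bounded.

Section \ref{sec:info} defines the predictive information and Section \ref{sec:proc} describes the procedure. Section \ref{sec:theory} states the theorems, and Section \ref{sec:ex} gives examples. All proofs are in the supplement.

\section{Predictive Information}\label{sec:info}

We condition on the covariates throughout and write $g_i(\theta)=g(x_i,z_i,\theta)$ and $g_i=g_i(\theta_0)$. All spaces are standard Borel, and $q$ and $d$ are fixed. Let $\M_\theta$ be the set of product laws for $x=(x_1,\dots,x_n)$ under which $\E g_i(\theta)=0$ for every $i$. A possibly randomized confidence set $C_n$ is \emph{honest} at level $1-\tau$ if
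\[
\liminf_{n\to\infty}\ \inf_{\theta\in\Theta}\ \inf_{F\in\M_\theta}F(\theta\in C_n)\ge1-\tau .
\]

A \emph{generator} $Q_n$ is a prior on $\M_{\theta_0}$, written in three stages:
\begin{equation}\label{eq:gen}
W\sim\Pi_n,\qquad \xi_i\mid W\overset{\rm ind}{\sim}p_{i,W},\qquad x_i\mid W,\xi\overset{\rm ind}{\sim}K_i(\cdot\mid\xi_i),
\end{equation}
where $g_i$ has mean zero under every $K_i(\cdot\mid\xi_i)$. All ingredients may change with $n$. The variable $W$ is unrestricted; it could be the weights of a neural network. We call $\xi_i$ the \emph{signal} of unit $i$, since it carries everything that the unit reveals about $W$. Every prior on $\M_{\theta_0}$ has this form, because $\xi_i$ can be the law of $x_i$ itself. We say that the signals are \emph{observed} if $\xi_i$ is a function of $x_i$.

For $S\subseteq[n]=\{1,\dots,n\}$ define, under $Q_n$,
\[
G_i^S=\E[\nabla_\theta g_i(\theta_0)\mid\xi_{S\setminus i}],\qquad
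\Omega_i^S=\E[g_ig_i^\top\mid\xi_{S\setminus i}],
\]
\[
a_i^S=-(\Omega_i^S)^{-1}G_i^S,\qquad J_i^S=(G_i^S)^\top(\Omega_i^S)^{-1}G_i^S .
\]
We omit the superscript when $S=[n]$. With observed signals, conditioning on $\xi_{S\setminus i}$ gives the same result as conditioning on $x_{S\setminus i}$. The \emph{predictive score} and \emph{predictive information} are
\[
\Delta_n=\frac1{\sqrt n}\sum_{i=1}^na_i^\top g_i,\qquad
\hat J_n=\frac1n\sum_{i=1}^na_i^\top g_ig_i^\top a_i .
\]
The mean of $n\hat J_n$ is \eqref{eq:headline}. Chamberlain's information is obtained by conditioning on $W$ instead of $\xi_{-i}$.

An \emph{$s$-subset} is a random subset of $[n]$, independent of everything else, that contains each index independently with probability $s$. The \emph{learning curve} of the generator is
\[
j_n(s)=\frac1n\sum_{i=1}^n\E\tr J_i^S,\qquad S\text{ an $s$-subset}.
\]

\section{An Audited AI-Powered Posterior}\label{sec:proc}

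\subsection{Generated Instruments}

A \emph{rule} is any measurable family of $q\times d$ matrices $\hat a_i(x_S)$, indexed by $i$ and $S\not\ni i$, with $|\hat a_i|\le M'$. Here $|\cdot|$ is the Euclidean norm of an array and $M'$ is a constant. A rule may use all the covariates. The intended rule prompts the generator with $x_S$, simulates at $z_i$, and returns the truncated value of $-\Omega^{-1}G$.

Fix $\delta\in(0,1/2)$, and let $\E_S$ average over a $(1-\delta)$-subset $S$. For $R\subseteq[n]$ and $i\in R$, put
\[
A_i(R)=\E_S\,\hat a_i(x_{(R\cap S)\setminus i}),\qquad \psi_i(R)=n^{-1/2}A_i(R)^\top g_i(\theta),
\]
\[
Z(R)=\sum_{i\in R}\psi_i(R),\qquad V(R)=\sum_{i\in R}\psi_i(R)\psi_i(R)^\top .
\]
These depend only on $x_R$ and $\theta$. We display $\theta$ when needed.

Draw one $(1-\delta)$-subset $R_0$. A posterior draw $\theta^*$ solves
\begin{equation}\label{eq:post}
\sum_{i\in R_0}v_i\,A_i(R_0)^\top g_i(\theta)=0,\qquad v\sim\mathrm{Dirichlet}(1,\dots,1).
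\end{equation}
This is the Bayesian bootstrap of \cite{ci}. The system is exactly identified, so it is also the ETEL projection of \cite[Theorem 4.4]{lkr}. Synthetic data choose the instruments and receive no weight as observations.

\subsection{The Audit}

Leaving out $x_i$ centers $Z$ but does not calibrate it. Suppose that the $x_i$ are fair signs, $g_i=x_i$, the units are paired, and each instrument is the partner's response. The leave-one-out score then has variance 2, while its usual variance estimate equals 1.

To detect such feedback, write $D_if=f(R)-f(R\setminus i)$ and define
\[
\kappa(R)=\Big|\sum_{i\in R}\psi_i\,(D_iZ-\psi_i)^\top\Big|+\Big|\sum_{i\in R}\psi_i\otimes D_iV\Big| .
\]
Fix a small $\epsilon>0$, and let $[V]_\epsilon$ be $V$ with its eigenvalues raised to at least $\epsilon$. Fix also a \emph{fallback} rule that ignores the responses, such as the zero-shot instruments.

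\medskip\noindent\textbf{Algorithm 1: Audited confidence set.} Draw $R_0$ and $\lambda\sim\mathrm{Uniform}[1,2]$ independently. For each $\theta$:
\begin{enumerate}
\item Holding the data fixed, compute $p=\mathbb P_R\{\kappa(R)>\delta\}$, where $R$ is a $(1-\delta)$-subset. The audit \emph{passes} if $p\le\exp(-\lambda/\delta^2)$.
\item Let $(\tilde Z,\tilde V)=(Z(R_0),V(R_0))$, computed with $\hat a$ if the audit passes and with the fallback otherwise.
\item Include $\theta$ in $C_n$ if $\tilde Z^\top[\tilde V]_\epsilon^{-1}\tilde Z\le\chi^2_{d,1-\tau}$ and if $|Z(R_0)|\le1/\delta$ for the rule $\hat a$.
\end{enumerate}

\section{Efficiency and Validity}\label{sec:theory}

In the following assumptions, $M$ does not depend on $n$.

\begin{assumption}[Moments]\label{A1}
The set $\Theta$ is open and convex. The function $g$ is twice continuously differentiable in $\theta$, and $g$ and these derivatives are bounded by $M$.
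\end{assumption}

\begin{assumption}[Overlap]\label{A2}
There are probability measures $\mu_i$ with $p_{i,W}\ge\mu_i/M$. The covariance of $g_i$ under $\int K_i(\cdot\mid\xi)\mu_i(d\xi)$ is at least $I_q/M$.
\end{assumption}

\begin{assumption}[No jump in the learning curve]\label{A3}
$\lim_{s\uparrow1}\limsup_n\{j_n(1)-j_n(s)\}=0$.
\end{assumption}

Assumption \ref{A2} asks the generator to retain some noise. For instance, take any prior under which $x_i$ has law $M^{-1}\nu_i+(1-M^{-1})F_{i,W}$, where both components satisfy the restriction and $g_i$ has covariance at least $I_q/M$ under the fixed law $\nu_i$. Then Assumption \ref{A2} holds with $\xi_i$ equal to the component from which $x_i$ is drawn.

Assumption \ref{A3} is generic. Suppose that each response is independently missing with probability $1-s$, and set $g=0$ for a missing response. The learning curve becomes $t\mapsto s\,j_n(st)$. The $j_n$ are monotone and uniformly bounded by Lemma \ref{lem:curve}. By Helly's theorem, every sequence of generators satisfying Assumptions \ref{A1}--\ref{A2} therefore has a subsequence along which Assumption \ref{A3} holds for all but countably many $s$. Arguments of this kind are familiar in information theory \cite{mont}.

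Write $\mathcal E_n(\tilde\theta,r)=\{\theta:n(\theta-\tilde\theta)^\top\hat J_n(\theta-\tilde\theta)\le r\}$.

\begin{theorem}[Efficiency bound]\label{thm:bound}
Suppose Assumptions \ref{A1}--\ref{A3} hold. For $h\in\mathbb R^d$, let $\theta_n=\theta_0+h/\sqrt n$ and $L_n(h)=\exp(h^\top\Delta_n-h^\top\hat J_nh/2)$.
\begin{enumerate}
\item[(a)] For every bounded Lipschitz $k\ge0$, the $x$-marginal of $k(\hat J_n)L_n(h)\,dQ_n$ is within $o(1)$ in total variation of a mixture of laws in $\M_{\theta_n}$. The mixing measure has mass at most $\sup k$, and is a probability measure if $k=1$.
\item[(b)] Every honest $C_n$ satisfies
\[
Q_n(\theta_n\notin C_n)\le\E\,\Phi\Big(\sqrt{h^\top\hat J_nh}-\Phi^{-1}(1-\tau)\Big)+o(1).
\]
\item[(c)] Let $C_n$ be honest, $\tilde\theta_n$ any estimator, and $\U$ a neighborhood of $\theta_0$. If $\hat J_n\succeq\epsilon I_d$ and $C_n\cap\U\subseteq\mathcal E_n(\tilde\theta_n,r)$ with $Q_n$-probability tending to one, then $r\ge\chi^2_{d,1-\tau}$.
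\end{enumerate}
\end{theorem}

Part (a) is the main step. Tilting $Q_n$ by $L_n(h)$ makes each response depend on the others through $a_i$, whereas honesty constrains only independent responses. We hide a near copy of the signals in the mixing variable and compute the instruments from that copy. The resulting product laws violate the moment restrictions. We repair them on the common component $\mu_i$ and show that the repairs cancel in the mixture. The cancellation occurs because $a_i$ is the predictive optimal instrument.

The next result makes no use of \eqref{eq:gen} or of Assumptions \ref{A2}--\ref{A3}.

\begin{theorem}[Validity for every generator]\label{thm:valid}
Suppose Assumption \ref{A1} holds. For every $\theta$, every $F\in\M_\theta$, every rule, every $t\in\mathbb R^d$ and every symmetric matrix $H$,
\begin{equation}\label{eq:cf}
\Big|\E_F\Big[\big(e^{\mathrm it^\top\tilde Z}-e^{-t^\top\tilde Vt/2}\big)e^{\mathrm i\tr(H\tilde V)}\Big]\Big|\le C\Big(\sqrt\delta+\frac1{\delta^3\sqrt n}\Big),
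\end{equation}
where $C$ depends only on $t,H,M,M',q,d$. If $\delta_n\to0$ and $n\delta_n^6\to\infty$, Algorithm 1 is honest, uniformly over all rules. The rule may depend on the value of $\theta$ being tested.
\end{theorem}

For attainment, measure the error of a rule under $Q_n$ by
\[
\rho_n^2=\frac1n\sum_{i=1}^n\E|\hat a_i(x_{S\setminus i})-a_i^S|^2,\qquad S\text{ a $(1-\delta_n)^2$-subset}.
\]

\begin{theorem}[Attainment and Gaussian limit]\label{thm:attain}
Suppose Assumptions \ref{A1}--\ref{A3} hold and $Q_n(\hat J_n\succeq2\epsilon I_d)\to1$. Use the same rule for all $\theta$, with $\delta_n\to0$ and
\begin{equation}\label{eq:rate}
(\rho_n+n^{-1/2})\exp(3/\delta_n^2)\to0 .
\end{equation}
Then there is a fixed neighborhood $\U$ of $\theta_0$ in which, with $Q_n$-probability tending to one, $Z(R_0;\cdot)$ has a unique zero $\hat\theta_n$ and \eqref{eq:post} has a unique root $\theta^*$. Put $\hat V_n=V(R_0;\hat\theta_n)$.
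\begin{enumerate}
\item[(a)] $\sqrt n(\hat\theta_n-\theta_0)=\hat J_n^{-1}\Delta_n+o_p(1)$ and $\hat V_n=\hat J_n+o_p(1)$.
\item[(b)] If $r<\chi^2_{d,1-\tau}<r'$, then $\mathcal E_n(\hat\theta_n,r)\subseteq C_n\cap\U\subseteq\mathcal E_n(\hat\theta_n,r')$ with probability tending to one.
\item[(c)] Given the data and $R_0$, the law of $\sqrt n\,\hat V_n^{1/2}(\theta^*-\hat\theta_n)$ converges weakly in probability to $\mathcal N(0,I_d)$.
\item[(d)] $\sqrt n\,\hat V_n^{1/2}(\hat\theta_n-\theta_n)\Rightarrow\mathcal N(0,I_d)$ under any mixtures of laws in $\M_{\theta_n}$, $\theta_n=\theta_0+h/\sqrt n$, that are contiguous to the $x$-marginal of $Q_n$.
\end{enumerate}
\end{theorem}

\begin{remark}[Sharpness]
With observed signals, $a_i^S$ is itself a rule for $M'$ large enough. Then $\rho_n=0$, and $\delta_n=(\log n)^{-1/3}$ satisfies \eqref{eq:rate}. Part (b) therefore matches Theorem \ref{thm:bound}(c) exactly. This rule may involve $\theta_0$, which is available when $\theta_0$ is the value being tested, and (d) gives the local power of that test. Condition \eqref{eq:rate} also tolerates estimated hyperparameters and simulation error. With $\delta_n=(\log\log n)^{-1/3}$, it suffices that $\rho_n=O((\log n)^{-c})$ for some $c>0$.
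\end{remark}

\section{Examples}\label{sec:ex}

The structure in these examples is imposed on the generator only. Coverage does not depend on it. All variables and $\Theta$ are bounded.

\begin{example}[Instrumental variables]\label{ex:iv}
Let $x_i=(y_i,w_i)$ and $g_i(\theta)=y_i-\theta w_i$. The generator draws $\xi_i=(\xi_{i1},\xi_{i2})$ with $\xi_{i2}\ge0$ and sets
\[
u_i=\pm\xi_{i2},\qquad w_i=\xi_{i1}+\varrho(z_i)u_i,\qquad y_i=\theta_0w_i+u_i,
\]
with independent fair signs and a given function $\varrho$. The signals are observed. Subject to Assumptions \ref{A2}--\ref{A3}, their prior is arbitrary, and
\[
J_i=\frac{(\E[w_i\mid x_{-i}])^2}{\E[u_i^2\mid x_{-i}]} .
\]
Only the part of the first stage that can be predicted out of sample contributes. If $n^{-1}\sum_i\E J_i\to0$, no honest test has nontrivial power at distance $n^{-1/2}$, however strong the true first stage is. Nonlinear regression with symmetric errors is covered in the same way, with $\xi_i=|u_i|$.
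\end{example}

\begin{example}[Dirichlet process AI prior]\label{ex:dp}
Let each covariate value be shared by $m$ units, with $m$ fixed. Within each group, the signals are a sample from an independent $\mathrm{DP}(\alpha,F_{\rm AI})$ draw. Suppose that $g_i$ has uniformly nonsingular covariance when $\xi_i\sim F_{\rm AI}$. Appendix \ref{app:dp} verifies Assumptions \ref{A2}--\ref{A3}. The predictive law of $\xi_i$ is
\[
\frac{\alpha F_{\rm AI}+\sum_{j\ne i}\delta_{\xi_j}}{\alpha+m-1},
\]
with $j$ ranging over the group. This is the posterior base measure of \cite{lkr}, with the unit's own observation removed.

In Example \ref{ex:iv}, take $\xi_{i2}=1$ and let $\xi_{i1}$ have mean $b$ and variance $\sigma^2$ under $F_{\rm AI}$. Two signals in a group have covariance $\sigma^2/(\alpha+1)$, so
\[
\hat J_n\xrightarrow{p}b^2+\frac{\sigma^2}{\alpha+1}\cdot\frac{m-1}{\alpha+m-1}.
\]
Zero-shot instruments give $b^2$, and Chamberlain's information is $b^2+\sigma^2/(\alpha+1)$. For $m\ge2$ and $\sigma>0$, the attainable information lies strictly between the two.
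\end{example}

\section{Discussion}

Under a coverage requirement, a generator improves inference on $\theta_0$ by predicting optimal instruments out of sample. For generators with observed signals, no other use of it does better to first order. The gain can be collected without trusting the generator.

Three limitations remain. First, we do not know the exact bound when the signals are latent, for example when the generator is unsure about the degree of endogeneity of each unit. Second, we assume bounded moment functions and require coverage conditionally on the covariates; unconditional coverage is a weaker requirement and might permit smaller sets. Third, Algorithm 1 establishes statistical attainability. Its averages over subsets are taken exactly, its error bound decays slowly, and a cheaper audit would be needed for routine use.

\appendix
\section*{SUPPLEMENTARY MATERIALS}

\section{Notation and Auxiliary Lemmas}

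Constants $C$ never depend on $n$ or $\delta$, while $C_\delta$ may depend on $\delta$. Let $\Gamma_i(\xi_i)$ and $\Sigma_i(\xi_i)$ be the means of $\nabla_\theta g_i(\theta_0)$ and $g_ig_i^\top$ under $K_i(\cdot\mid\xi_i)$. Put
\[
\omega_n(\delta)=\{j_n(1)-j_n(1-\delta)\}^{1/2}.
\]

\begin{lemma}[Stability of predictive instruments]\label{lem:curve}
Under Assumptions \ref{A1}--\ref{A2}, $|a_i^S|\le C$, and $j_n$ is nondecreasing and bounded by $C$. For a $(1-\delta)$-subset $S$,
\begin{gather*}
\frac1n\sum_j\E|a_j-a_j^S|^2\le C\omega_n(\delta)^2,\\
\frac1{n^2}\sum_{i,j}\E\Big(|a_j-a_j^{S\setminus i}|^2+|a_j-a_j^{[n]\setminus i}|^2\Big)\le C\omega_n(\delta)^2+\frac C{\sqrt{n\delta}} .
\end{gather*}
\end{lemma}

\begin{proof}
We have $\Omega_j^S=\E[\int\Sigma_j\,dp_{j,W}\mid\xi_{S\setminus j}]\succeq M^{-2}I_q$, which gives boundedness. For fixed $S\subseteq T$, expanding the square and using the tower property gives
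\[
\E\big[(a_j^T-a_j^S)^\top\Omega_j^T(a_j^T-a_j^S)\big]=\E J_j^T-\E J_j^S .
\]
Hence the set function $f(S)=n^{-1}\sum_j\E\tr(J_j-J_j^S)$ is bounded and nonincreasing, and $n^{-1}\sum_j\E|a_j-a_j^S|^2\le M^2f(S)$. Since $\E_Sf(S)=\omega_n(\delta)^2$, monotonicity of $j_n$ and the first bound follow. Next, $f([n]\setminus i)\le f(S\setminus i)$, and $S\setminus i$ has the law of $S$ given $i\notin S$. Therefore
\[
\frac1n\sum_i\E_Sf(S\setminus i)=\E_S\Big[f(S)\frac{n-\#S}{n\delta}\Big]\le\omega_n(\delta)^2+\frac C{\sqrt{n\delta}} .\qedhere
\]
\end{proof}

The next lemma rests on the stability of bagging \cite{sbw}. For any function $Y(S)$, Bessel's inequality applied to the indicators of $\{i\notin S\}$ gives
\begin{equation}\label{eq:bessel}
\sum_i\big|\E_SY-\E_S[Y\mid i\notin S]\big|^2\le\delta^{-1}\E_S|Y|^2 .
\end{equation}
In particular, $\sum_{i\in R\setminus j}|D_iA_j|^2\le C/\delta$ for every rule.

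\begin{lemma}[Bagged scores]\label{lem:bag}
Suppose Assumption \ref{A1} holds, the units are independent, and $|\E g_i(\theta)|\le\beta/\sqrt n$ with $\beta\ge1$. Rules may here depend on the pairs $(\xi_i,x_i)$. For fixed $R$,
\[
\E|Z|^2\le\frac{C\beta^2}\delta,\qquad \E\sum_{i\in R}\big(|D_iZ|^2+|D_iV|^2\big)+\E\kappa^2\le\frac{C\beta^2}{\delta^2}.
\]
For a second rule $a^\circ$, let $\rho^2=n^{-1}\sum_{i\in R}\E\,\E_S|\hat a_i-a_i^\circ|^2$, both rules being evaluated on $(R\cap S)\setminus i$. Then
\[
\E|Z-Z^\circ|^2\le C\beta^2\rho^2/\delta,\qquad \E|\kappa-\kappa^\circ|\le C\beta\rho/\delta .
\]
\end{lemma}

\begin{proof}
Let $Y(S)=\delta^{-1}n^{-1/2}\sum_{i\in R\setminus S}\hat a_i(x_{R\cap S})^\top g_i(\theta)$. Then $Z=\E_SY$, and for $j\in R$,
\[
\E_S[Y\mid j\notin S]=Z(R\setminus j)+\psi_j/\delta .
\]
Given $S$ and the units in $R\cap S$, the summands of $Y-Y^\circ$ are independent. Their total variance and squared total mean are both at most $C\beta^2\delta^{-2}n^{-1}\sum_{i\in R\setminus S}|\hat a_i-a_i^\circ|^2$. Thus $\E|Y-Y^\circ|^2\le C\beta^2\rho^2/\delta$, which bounds $Z-Z^\circ$. Also $\E\sum_j|\psi_j-\psi_j^\circ|^2\le C\rho^2$, so \eqref{eq:bessel} yields
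\[
\E\sum_j|D_jZ-D_jZ^\circ|^2\le C\beta^2\rho^2/\delta^2 .
\]
Next,
\begin{equation}\label{eq:DV}
D_iV=\psi_i\psi_i^\top+\frac1n\sum_{j\in R\setminus i}D_i\big(A_j^\top g_j(\theta)g_j(\theta)^\top A_j\big).
\end{equation}
Between the two rules, the $j$th summand changes by at most
\[
C|D_i(A_j-A_j^\circ)|+C|A_j-A_j^\circ|\,|D_iA_j^\circ| .
\]
By \eqref{eq:bessel}, the $\ell^2$ norm of this over $i$ is at most $C(\E_S|\hat a_j-a_j^\circ|^2/\delta)^{1/2}$. Minkowski's inequality gives $\E\sum_i|D_iV-D_iV^\circ|^2\le C\rho^2/\delta$. Taking $a^\circ=0$ gives the bounds for one rule. The claims about $\kappa$ follow from Cauchy--Schwarz and $\sum_i|\psi_i|^2\le C$.
\end{proof}

Given the data, the audit passes with probability $\pi=\varphi(\log(1/p))$, where $\varphi(\ell)=\min\{1,(\delta^2\ell-1)_+\}$. Let
\[
p_i=\mathbb P_R\{\kappa(R)>\delta\mid i\notin R\},\qquad\pi_i=\varphi(\log(1/p_i)).
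\]
Then $\pi_i$ does not depend on $x_i$. The following proof adapts the entropy argument of \cite{imr}.

\begin{lemma}[Insensitivity of the audit]\label{lem:audit}
For every data set, $n^{-1/2}\sum_i|\pi-\pi_i|\le7\sqrt\delta+12\delta^{-3}n^{-1/2}$.
\end{lemma}

\begin{proof}
Put $\ell=\log(1/p)$. If $\ell>3/\delta^2$, then $p_i\le p/\delta$ gives $\pi_i=\pi=1$. Otherwise let $y_i=p_i/p$. The law of $R$ given $\kappa(R)>\delta$ has Kullback--Leibler divergence $\ell$ from the original product law, and it omits $i$ with probability $\delta y_i$. Divergence from a product law dominates the sum of the marginal divergences, and each of these dominates the squared Hellinger distance. Hence
\[
\sum_i(\sqrt{y_i}-1)^2\le\ell/\delta\le3\delta^{-3}.
\]
At most $12\delta^{-3}$ indices have $|\sqrt{y_i}-1|>1/2$, and each contributes at most 1. For the others, $|\pi-\pi_i|\le\delta^2|\log y_i|\le4\delta^2|\sqrt{y_i}-1|$. By Cauchy--Schwarz they contribute at most $4\sqrt{3n\delta}$.
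\end{proof}

\section{Proof of Theorem \ref{thm:bound}}

Fix $h$ and $k$, on which constants may now depend. Hold $\delta$ fixed until the end of Step 4. Write $b_i=a_ih$ and $b_i^S=a_i^Sh$, viewed as bounded functions of the signal vector. Let
\[
\bar J(\xi)=\E[\hat J_n\mid\xi]=\frac1n\sum_ia_i(\xi)^\top\Sigma_i(\xi_i)a_i(\xi),
\]
so that $\E|\hat J_n-\bar J(\xi)|^2\le C/n$.

\paragraph{Step 1: A hidden copy of the signals.}
Draw $W$, then $\zeta_i\sim p_{i,W}$ independently, and independent $e_i\sim\mathrm{Bernoulli}(\delta)$. Set $\xi_i=\zeta_i$ if $e_i=0$, and draw $\xi_i$ afresh from $p_{i,W}$ if $e_i=1$. Finally draw $x_i\sim K_i(\cdot\mid\xi_i)$. Then $(W,\xi,x)$ has law $Q_n$ and is independent of $e$. Given $(W,\zeta)$, the triples $(e_i,\xi_i,x_i)$ are independent.

Let $S=\{i:e_i=0\}$. The pairs $(S,\zeta)$ and $(S,\xi)$ have the same law, and $a_i^S(\zeta)=a_i^S(\xi)$. By Lemma \ref{lem:curve},
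\begin{equation}\label{eq:copy}
\frac1n\sum_i\E|a_i(\zeta)-a_i(\xi)|\le C\omega_n(\delta),\qquad \E|\bar J(\zeta)-\bar J(\xi)|\le C\{\omega_n(\delta)+\delta\}.
\end{equation}

\paragraph{Step 2: An exact mixture over $\M_{\theta_n}$.}
Let $r_i=d\mu_i/dp_{i,W}\le M$. For vectors $c_i=c_i(W,\zeta)$ chosen below, put
\[
U_i=\delta^{-1}e_i\,r_i(\xi_i)\,c_i,\qquad B_i=b_i(\zeta)+U_i .
\]
Reweight the law of Step 1 by
\[
k(\bar J(\zeta))\prod_i\big(1+n^{-1/2}B_i^\top g_i\big).
\]
Given $(W,\zeta)$, the $i$th factor depends only on $(e_i,\xi_i,x_i)$ and has mean one. So the units remain conditionally independent.

Let $\gamma_i(\xi_i)$ and $\tilde\Sigma_i(\xi_i)$ be the means of $\sqrt n\,g_i(\theta_n)$ and $g_i(\theta_n)g_i^\top$ under $K_i(\cdot\mid\xi_i)$. Uniformly, $\gamma_i=\Gamma_ih+O(n^{-1/2})$ and $\tilde\Sigma_i=\Sigma_i+O(n^{-1/2})$. The reweighted mean of $\sqrt n\,g_i(\theta_n)$ given $(W,\zeta)$ is
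\[
\E\big[\gamma_i(\xi_i)+\tilde\Sigma_i(\xi_i)b_i(\zeta)\mid W,\zeta\big]+\Big(\int\tilde\Sigma_i\,d\mu_i\Big)c_i .
\]
For large $n$, Assumption \ref{A2} lets us choose $c_i$ to make this zero. Since $\xi_i=\zeta_i$ whenever $e_i=0$,
\begin{equation}\label{eq:c}
c_i=m_i(\zeta_i,b_i(\zeta))+O(\delta+n^{-1/2}),
\end{equation}
where $m_i(u,b)=-(\int\Sigma_i\,d\mu_i)^{-1}\{\Gamma_i(u)h+\Sigma_i(u)b\}$. In particular $|c_i|\le C$ and $|B_i|\le C(1+e_i/\delta)$, so all factors are positive for large $n$. The reweighted $x$-marginal is thus a mixture over $\M_{\theta_n}$, of mass $\E k(\bar J(\zeta))$.

The reweighted density of $(\xi,x)$ with respect to $Q_n$ is
\[
L=\E\Big[k(\bar J(\zeta))\prod_i(1+n^{-1/2}B_i^\top g_i)\Bigm|\xi,x\Big].
\]
We compare it with $L^\circ=k(\bar J(\xi))\prod_i(1+n^{-1/2}b_i(\xi)^\top g_i)$.

\paragraph{Step 3: The second moment.}
Given $\xi$, the triple $(W,\zeta,e)$ is independent of $x$. Let $(W',\zeta',e')$ be a conditionally independent copy, defining $B'$. Write $b=b(\xi)$ and $\langle u,v\rangle=n^{-1}\sum_iu_i^\top\Sigma_i(\xi_i)v_i$. Integrating out $x$ turns a product of two of our tilts into $\prod_i(1+u_i^\top\Sigma_iv_i/n)=e^{\langle u,v\rangle}+O(C_\delta/n)$. Therefore
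\begin{align*}
\E(L-L^\circ)^2=\E\big[&k(\bar J(\zeta))k(\bar J(\zeta'))e^{\langle B,B'\rangle}-2k(\bar J(\zeta))k(\bar J(\xi))e^{\langle B,b\rangle}\\
&+k(\bar J(\xi))^2e^{\langle b,b\rangle}\big]+o(1).
\end{align*}
The arrays $e$, $e'$ and $\xi$ are independent, so $n^{-1}\sum_i(1+e_i/\delta)(1+e_i'/\delta)\to4$ in probability. The exponents are thus always bounded by $C_\delta$, and with probability tending to one they are bounded by a constant $C$ free of $\delta$. By \eqref{eq:copy} and the symmetry between $B$ and $B'$,
\begin{equation}\label{eq:second}
\E(L-L^\circ)^2\le C\sum_{v\in\{b,B'\}}\E|\langle B-b,v\rangle|+C\{\omega_n(\delta)+\delta\}+o(1).
\end{equation}
For either choice, $v$ is independent of $(W,\zeta,e)$ given $\xi$. Moreover $\E[|v_i|\mid\xi]\le C$, and $\E[|v_i||v_j|\mid\xi]\le C$ for $i\ne j$. Hence \eqref{eq:copy} gives $\E|\langle b(\zeta)-b,v\rangle|\le C\omega_n(\delta)$. It remains to bound $\langle U,v\rangle$.

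\paragraph{Step 4: The repairs cancel.}
The diagonal terms of $\E\langle U,v\rangle^2$ total at most $C_\delta/n$. For $i\ne j$, the term is $n^{-2}\E[U_i^\top\phi(\xi)U_j]$, where $\phi=\Sigma_i\E[v_iv_j^\top\mid\xi]\Sigma_j$ is bounded by $C$. Integrating out units $i$ and $j$ given $(W,\zeta)$ gives
\[
\E[U_i^\top\phi(\xi)U_j]=\E[c_i^\top\bar\phi(\xi_{-ij})c_j],
\]
where $\bar\phi$ is the integral of $\phi$ over these two coordinates against $\mu_i\otimes\mu_j$.

Let $\eta$ be $\xi$ with coordinates $i,j$ reset to $\zeta_i,\zeta_j$. Then $(S,\eta)$ has the law of $(S,\xi)$, and $\eta_S=\zeta_S$. By \eqref{eq:c}, the last expectation differs from
\begin{equation}\label{eq:zero}
\E\big[m_i(\eta_i,b_i(\eta))^\top\,\bar\phi(\eta_{-ij})\,m_j(\eta_j,b_j^{S\setminus i}(\eta))\big]
\end{equation}
by at most $C\{\delta+n^{-1/2}+\E|a_i-a_i^S|+\E|a_j-a_j^{S\setminus i}|\}$. The last two factors in \eqref{eq:zero} are functions of $(S,\eta_{-i})$. The first has conditional mean zero given these, because $G_ih+\Omega_ia_ih=0$. So \eqref{eq:zero} vanishes, and Lemma \ref{lem:curve} gives
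\[
\E\langle U,v\rangle^2\le C\{\omega_n(\delta)+\delta\}+o(1).
\]

By \eqref{eq:second} and Assumption \ref{A3}, $\limsup_n\E(L-L^\circ)^2\to0$ as $\delta\to0$. Letting $\delta$ decrease slowly with $n$ yields $\E|L-L^\circ|\to0$. Expanding the logarithm shows that, uniformly,
\[
\prod_i(1+n^{-1/2}b_i^\top g_i)=L_n(h)\{1+O(n^{-1/2})\}.
\]
This product has bounded second moment, so $\E L_n(h)^2\le C$ and $\E|L^\circ-k(\hat J_n)L_n(h)|\to0$. This proves (a).

\paragraph{Step 5: Consequences for honest sets.}
By (a) and honesty, for every $k$ as above,
\begin{equation}\label{eq:cond}
\limsup_n\E\big[k(\hat J_n)L_n(h)\,(\mathbf 1\{\theta_n\notin C_n\}-\tau)\big]\le0 .
\end{equation}
Every subsequence has a further one along which $(\Delta_n,\hat J_n,\mathbf 1\{\theta_n\notin C_n\})\Rightarrow(\Delta,J,I)$. Given $\xi$, $\Delta_n$ is a sum of independent centered terms of size $O(n^{-1/2})$, with total covariance $\bar J(\xi)$. Hence $\Delta\mid J\sim\mathcal N(0,J)$. Put $L(h)=e^{h^\top\Delta-h^\top Jh/2}$. Uniform integrability and \eqref{eq:cond} give $\E[L(h)I\mid J]\le\tau$ almost surely. The Neyman--Pearson lemma then gives $\E[I\mid J]\le\Phi(\sqrt{h^\top Jh}-\Phi^{-1}(1-\tau))$, which proves (b).

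For (c), take a subsequence along which $(\Delta_n,\hat J_n,\sqrt n(\tilde\theta_n-\theta_0))\Rightarrow(\Delta,J,T)$, with $T$ in the one-point compactification of $\mathbb R^d$. By \eqref{eq:cond}, uniform integrability and the portmanteau theorem, almost surely
\[
\E\big[L(h)\mathbf 1\{(T-h)^\top J(T-h)\le r\}\mid J\big]\ge1-\tau
\]
for all rational $h$. Upper semicontinuity extends this to all $h$, and replacing $T=\infty$ by $0$ preserves it. Given $J$, $T$ is a randomized estimator of $h$ from the observation $J^{-1}\Delta\sim\mathcal N(h,J^{-1})$. In this experiment the observation is minimax for every bowl-shaped loss \cite[Proposition 8.6]{vdv}. Hence $\mathbb P(\chi_d^2\le r)\ge1-\tau$.\qed

\section{Proof of Theorem \ref{thm:valid}}

We use Stein's leave-one-out argument \cite{stein}, weighted by the probability that the audit passes. For $u\in[0,1]$, let
\[
f_u=\exp\{\mathrm iu\,t^\top Z-(1-u^2)t^\top Vt/2+\mathrm i\tr(HV)\},
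\]
evaluated at $R_0$. Let $f_u^{(i)}$ be the same quantity at $R_0\setminus i$. Then
\begin{equation}\label{eq:ode}
\frac d{du}\E[\pi f_u]=\E\big[\pi(\mathrm it^\top Z+u\,t^\top Vt)f_u\big].
\end{equation}
Given $(R_0,x_{-i})$, the vector $\psi_i$ has mean zero and $\pi_if_u^{(i)}$ is constant. Therefore
\[
\E[\pi\,t^\top Z\,f_u]=\E\sum_{i\in R_0}t^\top\psi_i\big\{\pi(f_u-f_u^{(i)})+(\pi-\pi_i)f_u^{(i)}\big\}.
\]
As a function of $Z$ and a positive semidefinite $V$, $f_u$ has bounded derivatives up to order two. Thus
\[
f_u-f_u^{(i)}=\mathrm iu\,(t^\top D_iZ)f_u+\tr(\nabla_Vf_u\,D_iV)+O(|D_iZ|^2+|D_iV|^2).
\]
Since $|\psi_i|\le Cn^{-1/2}$, the definition of $\kappa$ shows that $\E[\pi\,t^\top Zf_u]$ differs from $\mathrm iu\,\E[\pi\,t^\top Vt\,f_u]$ by at most
\begin{equation}\label{eq:err}
C\,\E[\pi\kappa(R_0)]+\frac C{\sqrt n}\E\sum_{i\in R_0}\big(|D_iZ|^2+|D_iV|^2+|\pi-\pi_i|\big).
\end{equation}
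If $\pi>0$, then $p\le e^{-1/\delta^2}$. As $R_0$ is independent of the data, Lemma \ref{lem:bag} gives
\[
\E[\pi\kappa(R_0)]\le\delta+(\E\kappa^2)^{1/2}(\E[\pi p])^{1/2}\le\delta+C\delta^{-1}e^{-1/(2\delta^2)}\le C\delta .
\]
By Lemmas \ref{lem:bag} and \ref{lem:audit}, \eqref{eq:err} is at most $C(\sqrt\delta+\delta^{-3}n^{-1/2})$. The leading terms in \eqref{eq:ode} cancel, so the same bound holds for $|\E[\pi(f_1-f_0)]|$.

Now repeat the argument with weight $1-\pi$ and the fallback rule. In that case $D_iZ=\psi_i$ and $D_iV=\psi_i\psi_i^\top$, so its value of $\kappa$ is at most $Cn^{-1/2}$. Adding the two bounds proves \eqref{eq:cf}.

For honesty, take any sequence of parameters, laws and rules. Since $\tilde V$ is bounded, we may pass to a subsequence with $\tilde V\Rightarrow V_\infty$. By \eqref{eq:cf} and L\'evy's continuity theorem, $(\tilde Z,\tilde V)\Rightarrow(V_\infty^{1/2}N,V_\infty)$, where $N$ is standard normal and independent of $V_\infty$. The quadratic form in Step 3 of Algorithm 1 therefore converges in law to a variable bounded by $|N|^2$. Finally, $F\{|Z(R_0)|>1/\delta\}\le C\delta$ by Lemma \ref{lem:bag}.\qed

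\section{Proof of Theorem \ref{thm:attain}}

Write $\delta=\delta_n$, and mark by $\circ$ the quantities computed with $a_i^S$ in place of $\hat a_i$. We apply Lemma \ref{lem:bag} conditionally on $W$ and the $(1-\delta)$-subset $R$. Its $\rho^2$ then has mean at most $\rho_n^2$.

\paragraph{Step 1: The audit passes near $\theta_0$.}
Let $\theta=\theta_0+h/\sqrt n$ with $|h|\le\delta^{-2}$. Given either $W$ or $\xi$, the mean of $g_i(\theta)$ has norm at most $\beta/\sqrt n$, with $\beta=C\delta^{-2}$.

Set aside the term $\sum_i\psi_i\otimes\psi_i\psi_i^\top=O(n^{-1/2})$. By \eqref{eq:DV}, every entry of the two arrays defining $\kappa$ is then a sum of boundedly many forms
\begin{equation}\label{eq:form}
\frac1n\sum_{i\ne j}c_{ij}X_iY_j,\qquad |c_{ij}|\le C|D_iA_j|,\qquad\sum_{i\ne j}c_{ij}^2\le\frac{Cn}\delta .
\end{equation}
Here $c_{ij}$ depends only on the instruments, and $X_i$ is a coordinate of $g_i(\theta)$. The variable $Y_j$ is either a coordinate of $g_j(\theta)$ or $n^{-1/2}$ times a product of two coordinates.

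For $\kappa^\circ$, condition on $(\xi,R)$. The coefficients become constants, the units are independent, and the mean vectors of $X$ and $Y$ have norm at most $C\beta$. Splitting $X$ and $Y$ into means and centered parts bounds the second moment of \eqref{eq:form} by $C\beta^4n^{-2}\sum c_{ij}^2$. So $\E\kappa^\circ\le C\beta^2(n\delta)^{-1/2}$, and Lemma \ref{lem:bag} gives
\[
\E\kappa(R;\theta)\le C\delta^{-5}(\rho_n+n^{-1/2}).
\]

The vectors $X$ and $Y$ have norm at most $C\sqrt n$ and are $C$-Lipschitz in $h$. By \eqref{eq:form}, $\kappa$ is $C\delta^{-1/2}$-Lipschitz in $h$. Cover $\{|h|\le\delta^{-2}\}$ by a net of mesh $\delta^2$ with $C\delta^{-4d}$ points. For $\bar p=\mathbb P_R\{\sup_{|h|\le\delta^{-2}}\kappa>\delta\}$ and large $n$, a union bound gives
\[
\E\bar p\le C\delta^{-4d-6}(\rho_n+n^{-1/2}).
\]
By \eqref{eq:rate} and Markov's inequality, $\bar p\le e^{-2/\delta^2}$ with probability tending to one. On that event the audit passes for all $|h|\le\delta^{-2}$ at once.

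\paragraph{Step 2: Expansion of the score.}
By Jensen's inequality, Lemma \ref{lem:curve} and Assumption \ref{A3},
\[
\frac1n\sum_i\E\big|\mathbf 1\{i\in R_0\}A_i^\circ(R_0)-a_i\big|^2\le C\{\delta+\omega_n(2\delta)^2\}\to0 .
\]
Conditioning on $(\xi,R_0)$ gives $Z^\circ(R_0;\theta_0)=\Delta_n+o_p(1)$. Lemma \ref{lem:bag} transfers this to $Z(R_0;\theta_0)$. The last display also tends to zero with $A_i$ in place of $A_i^\circ$. Hence
\[
V(R_0;\theta_0)=\hat J_n+o_p(1),\qquad n^{-1/2}\nabla_\theta Z(R_0;\theta_0)=\frac1n\sum_ia_i^\top\nabla_\theta g_i(\theta_0)+o_p(1).
\]

Let $T_i=a_i^\top\{\nabla_\theta g_i(\theta_0)+g_ig_i^\top a_i\}$, which has mean zero given $(\xi_{-i},x_{-i})$. For $j\ne i$, replacing $a_j$ by $a_j^{[n]\setminus i}$ makes $T_j$ orthogonal to $T_i$. By Lemma \ref{lem:curve} and Assumption \ref{A3},
\[
\E\Big|\frac1n\sum_iT_i\Big|^2\le\frac Cn+\frac C{n^2}\sum_{i\ne j}\E|a_j-a_j^{[n]\setminus i}|\to0 .
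\]
With Assumption \ref{A1} we obtain, uniformly in $\theta$,
\begin{equation}\label{eq:jac}
\begin{aligned}
n^{-1/2}\nabla_\theta Z(R_0;\theta)&=-\hat J_n+o_p(1)+O(|\theta-\theta_0|),\\
V(R_0;\theta)&=\hat J_n+o_p(1)+O(|\theta-\theta_0|).
\end{aligned}
\end{equation}

\paragraph{Step 3: Conclusion.}
Let $\U$ be a small closed ball around $\theta_0$. By \eqref{eq:jac}, with probability tending to one, $-n^{-1/2}Z(R_0;\cdot)$ is strongly monotone on $\U$ with constant $\epsilon$. Its value at $\theta_0$ is $O_p(n^{-1/2})$. It therefore has a unique zero in $\U$, at distance $O_p(n^{-1/2})$ from $\theta_0$, and (a) follows from \eqref{eq:jac}.

Within $\U$, the requirement $|Z(R_0;\theta)|\le1/\delta$ forces $\sqrt n|\theta-\theta_0|\le\delta^{-2}$ with probability tending to one. On this range the audit passes and, uniformly,
\begin{equation}\label{eq:lin}
Z(R_0;\theta)=\{\hat J_n+o_p(1)\}\sqrt n(\hat\theta_n-\theta),\qquad V(R_0;\theta)=\hat J_n+o_p(1).
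\end{equation}
The eigenvalue floor is inactive because $\hat J_n\succeq2\epsilon I_d$. This proves (b).

For (c), replace the Dirichlet weights by independent standard exponentials $v_i$, which leaves the roots of \eqref{eq:post} unchanged. The weighted Jacobian also satisfies \eqref{eq:jac}, so the same argument gives a unique root in $\U$, after shrinking $\U$ if necessary. Moreover
\[
\{\hat V_n+o_p(1)\}\sqrt n(\theta^*-\hat\theta_n)=\sum_{i\in R_0}(v_i-1)\psi_i(R_0;\hat\theta_n).
\]
The right side has conditional covariance $\hat V_n$, and its coefficients are $O(n^{-1/2})$. Lyapunov's theorem gives (c).

For (d), note that \eqref{eq:lin} holds with $\hat V_n$ in place of $\hat J_n$. By contiguity, these expansions, the passing of the audit and the bound $\hat V_n\succeq\epsilon I_d$ persist under the given mixtures. Inequality \eqref{eq:cf} at $\theta_n$ can be integrated over the mixing measure. As in the proof of Theorem \ref{thm:valid}, it yields $\hat V_n^{-1/2}Z(R_0;\theta_n)\Rightarrow\mathcal N(0,I_d)$, and (d) follows.\qed

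\section{Verification of Example \ref{ex:dp}}\label{app:dp}

An $s$-subset retains all $m-1$ partners of a unit with probability $s^{m-1}$. So $j_n(1)-j_n(s)\le C(1-s^{m-1})$, which gives Assumption \ref{A3}.

A Dirichlet process draw need not dominate a fixed multiple of $F_{\rm AI}$. However, the conclusions of our theorems involve only the law of $(\xi,x)$, so we may choose a different $W$. A sample of size $m$ from the Dirichlet process is obtained by drawing a partition of $[m]$ from the Ewens law $P_\alpha$ and labelling its blocks independently from $F_{\rm AI}$. Let $\mathcal C$ be the finite-dimensional convex set of laws of partitions of $[m]$ generated by mixtures of Kingman's paintboxes \cite{king}.

Paintbox probabilities are continuous on the Kingman simplex, and the Poisson--Dirichlet law has full support there. An affine function that is nonnegative on $\mathcal C$ and zero at $P_\alpha$ thus vanishes on $\mathcal C$. So $P_\alpha$ lies in the relative interior of $\mathcal C$.

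Let $\mathcal T_c$ turn each element independently into a singleton with probability $c$. This affine map sends $\mathcal C$ into itself and tends to the identity as $c\to0$. Hence $P_\alpha=\mathcal T_cP$ for some $P\in\mathcal C$ and some $c=c(\alpha,m)>0$. Let $W$ record, for each group, a paintbox drawn from the mixture representing $P$, together with its labels. Given $W$, the signals are independent and their laws dominate $cF_{\rm AI}$. This is Assumption \ref{A2}.\qed

\end{document}
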